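\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rb}{\bar\rho}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\Rel}{\mathrm{Rel}}

\title{Nearly $1-1/e$ of the maximin share\\ for all but a constant number of submodular agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of indivisible goods to $n$ equally entitled agents, each with her own monotone submodular valuation. Ben Uziahu and Feige showed how to give every agent $\frac{10}{27}$ of her maximin share (MMS) in polynomial time. Polynomially many value queries cannot give more than $1-\frac1e$. We close this gap up to a bounded number of agents. For every constant $\alpha<1-\frac1e$ there is a constant $C$, independent of the instance, and a randomized polynomial time algorithm that gives all but at most $C$ agents an $\alpha$ fraction of their MMS, and gives the others at least a $\frac1e$ fraction. Every agent gets the fraction $\alpha$ if the share is defined with $n+C$ bundles instead of $n$. The same holds for the usual MMS if $n\ge C$ and no agent values a single item above $\frac1e$ of her MMS. In all three results, $1-\frac1e$ is best possible in the value query model.
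\end{abstract}

\section{Introduction}

A set $\M$ of $m$ indivisible goods is to be divided, without payments, among $n$ agents with equal entitlements. Agent $i$ has a monotone submodular valuation $v_i$. We ask what fraction of her fair share an efficient algorithm can give her.

If the goal is to maximize the sum of values, the best ratio in the value query model is $1-\frac1e$~\cite{CCPV11,MSV08}. Share-based guarantees have remained much lower. One reason is that a random allocation is good only in expectation, and rounding it may cost every agent an item. If a share consists of three or four items, this is a large part of its value. We show that all but a constant number of agents can avoid this loss, whatever the values of single items are.

\subsection{Fairness notions}

The \emph{maximin share} of Budish~\cite{Budish11} is the value that an agent secures by splitting the items into $n$ bundles and taking the worst one. More generally, let
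\[
\MMS_i^d=\max_{(B_1,\dots,B_d)}\ \min_{j} v_i(B_j),
\]
where the maximum is over partitions of $\M$ into $d$ bundles. Then $\MMS_i=\MMS_i^n$.

\subsection{Notions of approximation}

An allocation that gives every agent her MMS need not exist~\cite{KPW18}. Three relaxations have been studied: giving a fraction of the share, using $d>n$ bundles in its definition~\cite{Budish11}, and excusing some of the agents~\cite{HS21}. For submodular valuations, computational barriers force a fraction of at most $1-\frac1e$. We approach this fraction while using one of the other two relaxations only by an additive constant.

\subsection{Classes of valuation functions}

Write $v(S\mid T)=v(S\cup T)-v(T)$. A valuation is \emph{submodular} if $v(e\mid S)\ge v(e\mid T)$ whenever $S\subseteq T$ and $e\notin T$. All valuations below are submodular, monotone and normalized, and are accessed by value queries. Different agents may have different valuations.

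\subsection{Our main results}

In the following theorems, $\alpha<1-\frac1e$ is an arbitrary constant, and $C$ depends only on $\alpha$. The algorithms are randomized, run in time polynomial in $n$ and $m$, and succeed with high probability.

\begin{theorem}\label{thm:main}
There is an algorithm that gives all but at most $C$ agents $i$ a value of at least $\alpha\cdot\MMS_i$, and gives every agent $i$ at least $\frac1e\MMS_i$. If $\alpha<\frac{17}{27}\approx0.6296$, then $\frac1e$ can be replaced by $\frac{10}{27}$.
\end{theorem}

Thus one can keep the $\frac{10}{27}$ guarantee of~\cite{BF23} for everybody, and raise it to $0.629$ for all but $O(1)$ agents. In the next two theorems there are no exceptional agents.

\begin{theorem}\label{thm:ordinal}
There is an algorithm that gives every agent $i$ at least $\alpha\cdot\MMS_i^{n+C}$.
\end{theorem}

\begin{theorem}\label{thm:small}
If $n\ge C$ and no agent $i$ values a single item above $\frac1e\MMS_i$, there is an algorithm that gives every agent $i$ at least $\alpha\cdot\MMS_i$.
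\end{theorem}

To our knowledge, even the existence of these allocations is new. By a known query lower bound, none of the theorems holds for any $\alpha>1-\frac1e$ (Section~\ref{sec:negative}).

The constant $C$ and the exponent of the running time are very large. We do not improve the ratio that can be guaranteed to \emph{all} agents in \emph{all} instances, and we leave open whether the exceptional agents in Theorem~\ref{thm:main} can be avoided.

\subsection{Related work}

\begin{itemize}
\item \emph{Submodular valuations.} The MMS ratio was improved from $0.21$~\cite{BK17} to $\frac13$~\cite{GHSSY18}, and then to $\frac{10}{27}$ by Ben Uziahu and Feige~\cite{BF23}, whose work is our starting point. Boehmer~\cite{Boehmer26} obtained $\frac25$ for identical valuations. Allocations with ratio above $\frac34$ need not exist~\cite{GHSSY18}.
\item \emph{Many additive agents.} Ezra and Garbuz~\cite{EG26} give every agent $\MMS^d$ for $d=n+O(\sqrt{n\log n})$. Lin et al.~\cite{LLTWZ26} show that the MMS ratio tends to $1$ as $n$ grows; see also~\cite{FG26}. The reduction to ordered instances used in~\cite{EG26} is not available for submodular valuations.
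\item \emph{Techniques that we borrow.} We use the continuous greedy algorithm~\cite{CCPV11}, and Spencer's branching process analysis~\cite{Spencer95} of near-perfect hypergraph matchings~\cite{Rodl85}. Gaining a little over independent sampling by using an agent's true bundles is in the spirit of~\cite{FV10}. Serving leftover agents from a reserve appears in~\cite{EG26}. Section~\ref{sec:two} uses absorption, and is related to the rainbow matching theorems of~\cite{JK20,MPS23}. The removal of large items and the search for share values follow~\cite{GHSSY18,BF23}.
\end{itemize}

\section{Proofs of our results}

Fix $\rho\in(0.6,1-\frac1e)$, and let $\rb=1-\rho>0.367$. Let $\eps>0$ be a constant that is sufficiently small, in particular $\rho+5\eps<1-\frac1e$. An instance is \emph{normal with parameter $d\ge n$} if $v_i\le1$ for all $i$, every item has value below $\rho$ for every agent, and every agent has a partition of $\M$ into $d$ bundles of value $1$. We call these \emph{her bundles}; the algorithm does not know them. An agent is \emph{satisfied} if she gets value at least $\rho-4\eps$. Our theorems will follow from the next proposition and its proof.

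\begin{proposition}\label{prop:main}
There is a constant $C$ such that in a normal instance with $d\ge C$, one can in randomized polynomial time satisfy at least $\min\{n,d-C\}$ agents, and give every agent at least $\rb-4\eps$.
\end{proposition}

The plan is as follows. Mixing items from many bundles of an agent gives a random set of value about $1-\frac1e$, in which no two items are strongly correlated. Such sets can be packed for all but a $\delta$ fraction of the agents. To serve the rest, we need spare items. We get them by letting a small fraction of the agents take a true bundle minus one item. This fails only for items whose removal costs more than $\rb>\frac13$, and a bundle has at most two of these. We are left with two cases, in which there are about $n$ or about $2n$ scarce items, and in these cases we count the scarce items exactly.

\subsection{Preliminaries}

An item is \emph{heavy} for an agent if its value exceeds $\rb$, and \emph{light} otherwise. For $z\in[0,1]^{\M}$, let $R(z)$ contain each item $e$ independently with probability $z_e$, and put $F(S;z)=\E\,v(S\cup R(z))$. We write $F_i$ when $v=v_i$, and $tN$ for the vector $t\one_N$. The function $F(\cdot\,;z)$ is monotone and submodular. We use two standard facts.

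\begin{itemize}
\item[(F1)] $F(S;\cdot)$ is concave along nonnegative directions. If the entries of $z$ on a set sum to $1$, then choosing exactly one item of that set according to $z$, instead of sampling its items independently, does not decrease the expected value~\cite{CCPV11}.
\item[(F2)] Let $f$ be monotone and submodular, with values in $[0,1]$ and marginals at most $c$. Then $X=f(R(z))$ has variance at most $c$, and $\Pr[X\le\E X-a]\le e^{-a^2/(2c)}$~\cite{Vondrak10}.
\end{itemize}

As is customary, we describe algorithms as if $F$ were known exactly, and run continuous greedy in continuous time. Sampling and discretization add inverse polynomial errors, which only change the multiples of $\eps$ below.

\begin{lemma}\label{lem:sample}
Let $S_1,\dots,S_b\subseteq N$ be disjoint, and let $\phi(t)=F(\emptyset;tN)$. Call $S_j$ \emph{covered} if $\E\,v(S_j\mid R(tN))\le\eps$.
\begin{enumerate}
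\item[(a)] At most $\phi'(t)/\eps\le1/(\eps t)$ of the sets are not covered. If $S_j$ is covered, then $F(A;tN+z)\ge F(A\cup S_j;z)-\eps$ for all $A$ and $z$.
\item[(b)] If $v(S_j)\ge a$ for all $j$, then $\phi(t)\ge a(1-e^{-bt})$.
\end{enumerate}
\end{lemma}

\begin{proof}
By submodularity, $\phi'(t)\ge\sum_j\E\,v(S_j\mid R(tN))$. By concavity, $t\phi'(t)\le1$. This gives the count in (a), and the second part of (a) is submodularity. In (b) we get $\phi'\ge b(a-\phi)$.
\end{proof}

A \emph{reserve of density $s$ on $N$} is a random set $Q=R(sN)$. A \emph{request} $(i,S,t)$ asks to add items of $Q$ to a set $S$ held by agent $i$. We call $t$ its \emph{rate}.

\begin{lemma}\label{lem:reserve}
Call a request \emph{spoiled} if $F_i(S;\frac tsQ)<F_i(S;tN)-\eps$. A fixed request is spoiled with probability at most $e^{-\eps^2s/(2t)}$. Given unspoiled requests of distinct agents, with total rate at most $\eps s$, one can efficiently divide $Q$ so that each of them gets value at least $F_i(S;tN)-2\eps$.
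\end{lemma}

\begin{proof}
The first part is (F2), applied to $Q\mapsto F_i(S;\frac tsQ)$. For the second, give each $e\in Q$ in turn to the agent who maximizes her rate times her current margin for $e$, and let $p_e$ be this maximum. Then $\sum_ep_e\le\eps s$. If an agent with rate $t$ ends with the set $X$, then $t\,v_i(e\mid X)\le p_e$ for all $e\in Q$. So $F_i(S;\frac tsQ)\le v_i(X)+\eps$.
\end{proof}

\paragraph{Constants.} Let $k_0=\lceil1/\eps\rceil$, $k_1=k_0+5$, $\Lambda=2(4/\eps)^{k_1}$ and $\gamma=1/(4\Lambda(k_1+1))$. Our tools have a parameter $L$, which may be any sufficiently large constant. It determines
\[
\sigma=\frac{\gamma^2\eps}{8k_0^2L},\qquad \delta=\sigma^{100},\qquad k=\frac{16}{\eps^2\delta^2}.
\]
We then take $\eta$ sufficiently small, and $G$ sufficiently large. Constants hidden in $O(\sigma^j)$ and $O(\delta)$ may depend on $\eps$.

We use two values of $L$. The first, $L_0$, is used only in Section~\ref{sec:two}. Given $L_0$, we choose a small $\lambda$ and a much smaller $\beta$. The second value of $L$ is used elsewhere, and is so large that $\sigma\ll\beta^2$. Finally we choose a large $C_0$, and a much larger $C$. ``With high probability'' refers to large $C_0$ and $C$.

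\subsection{Fractional solutions for a single agent}\label{sec:frac}

A pair $(A,y)$, where $A\subseteq\M$ and $y\in[0,\eta]^{\M}$, is \emph{reliable} if $\Pr[v(A\cup R(y))\ge\rho-3\eps]\ge1-\delta$. We call $A$ the \emph{core} and $y$ the \emph{sand}.

\begin{definition}
There are two types of \emph{packages}.
\begin{itemize}
\item A \emph{spread} package consists of a vector $y$ and a random set $A$ of size at most $k$. The pair $(A,y)$ is always reliable, and for all $e\ne f$,
\[
\Pr[e\in A]\le\eta,\qquad \Pr[e,f\in A]\le\eta\,(\Pr[e\in A]+\Pr[f\in A]).
\]
Its \emph{load} on $e$ is $\Pr[e\in A]+y_e/(1-\eps)$.
\item A \emph{rigid} package is a reliable pair $(A,y)$ with $|A|\le k_1$. Its load is $\one_A+y/\gamma$.
\end{itemize}
A \emph{solution} gives nonnegative weights to packages. It has a total weight $W$, a total load $\ell$, and a \emph{rigid load} $r$. Here $r(e)$ is the weight of the rigid packages whose core contains $e$, and an extra coordinate $r(*)$ is the weight of all rigid packages. The \emph{price} of the solution under $p\ge0$ is $p\cdot\ell$.
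\end{definition}

We sometimes restrict packages to a \emph{kind}. A kind specifies a ground set of items, and optionally a \emph{cap} $(Z,h)$ with $h\le2$. A set \emph{fits} the kind if it lies in the ground set and, under a cap, has at most $h$ items in $Z$. A vector fits if its entries are at most $\eta$, it is supported on the ground set, and under a cap it vanishes on $Z$. A package fits if its cores and its sand do.

\begin{lemma}\label{lem:pool}
Given an agent, a kind and prices $p\ge0$, one can compute in polynomial time a \emph{pool} of fitting packages with the following properties.
\begin{enumerate}
\item[(a)] If there are $G$ disjoint fitting sets, each of value at least $1-\eps$ and price at most $q$, then the pool has a spread package of price at most $(1+\delta)q$.
\item[(b)] If $A$ and $Lz$ fit, $|A|<k_1$ and $F(A;z)\ge\rho-\eps$, then the pool has a rigid package with core $A$ and price at most $p(A)+\frac L\gamma\,p\cdot z$.
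\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\delta'=\eps^2\delta$ and $\theta=\delta\delta'/8$. We may assume that $q$ is the largest price of the $G$ sets. It is within a factor $m$ of the price of some item, so we can guess it up to a factor $1+\delta/4$.

Call an item \emph{dear} if its price exceeds $\theta q$, or if it is in $Z$ under a cap. The \emph{pattern} of a set lists, for each of its dear items, the price rounded to a multiple of $\theta^2q$, and whether the item is in $Z$. There are boundedly many patterns. So $g$ of the sets, say $S_1,\dots,S_g$, have the same pattern, where $g$ is large if $G$ is. Arrange their dear items in $J\le1/\theta+2$ rows of $g$ items, one row for each entry of the pattern. The algorithm enumerates all such arrays.

Let $P$ be the sum of the largest prices in the rows, and let $x$ equal $1/g$ on the array. Let $Y$ be the polytope of vectors $y$ that are supported on non-dear items, have entries at most $1/g$, and satisfy $p\cdot y\le(1+2\theta)q-P$. It contains $\hat y=\frac1g\sum_j\one_{S_j}-x$. At every point, $(x+\hat y)\cdot\nabla F\ge1-\eps-F$. For $s\in[0,1]$, move $y(s)$ from $0$ in the direction in $Y$ that has the largest inner product with $\nabla F(\emptyset;sx+y(s))$. We get $y\in Y$ with $F(\emptyset;x+y)\ge1-\frac1e-\eps$.

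Let $A$ be a uniformly random transversal of the rows. By (F1), $F(A;y)\ge1-\frac1e-2\eps$ for at least an $\eps$ fraction of the transversals. Keep only these. While some item is in a positive number of kept transversals, but in fewer than $\frac{\eps}{2Jg}g^J$, discard them. At least $\frac\eps2g^J$ transversals survive. For a uniformly random survivor, $\Pr[e\in A]\le\frac2{\eps g}$ and $\Pr[e,f\in A]\le\frac{2J}{\eps g}\Pr[e\in A]$.

Next, while the items with $v(e\mid A)>\delta'$ have total $y$-mass at least $\eps$, add one of them to $A$, with probability proportional to $y_e$. There are at most $1/\delta'$ such steps, and each picks a given item with probability at most $\frac1{\eps g}$. So for large $g$, the distribution of $A$ is as required.

The items that still have margin above $\delta'$ contribute at most $\eps$ to $F(A;y)$. Ignoring them, and scaling $y$ by $1-\eps$, leaves expected value at least $1-\frac1e-4\eps$. By (F2) and Chebyshev's inequality, $(A,(1-\eps)y)$ is reliable. The price is at most $(1+2\theta+\theta/\delta')q\le(1+\delta/2)q$.

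(b) Let $f(S)=\min\{v(A\cup S),\rho-2\eps\}$. We have $f(R(z))=\rho-2\eps$ with probability at least $\eps$. Hence the multilinear extension $\hat f$ of $f$ satisfies $z\cdot\nabla\hat f\ge\eps(\rho-2\eps-\hat f)$ everywhere. For each $A$, run continuous greedy for time $L$, always in the cheapest direction $z'$ that satisfies this inequality and for which $Lz'$ fits. We get a fitting $y$ with $p\cdot y\le Lp\cdot z$ and $\hat f(y)\ge\rho-2\eps-e^{-\eps L}$. As $e^{-\eps L}\le\eps\delta$, Markov's inequality shows that $(A,y)$ is reliable.
\end{proof}

A triple $(W,\ell,r)$ is \emph{attainable} if for every $p$, the pool supports a solution of weight $W$, rigid load at most $r$, and price at most $p\cdot\ell$. A negative $W$ is read as $0$. Nonnegative combinations of attainable triples are attainable. For brevity we say that weight $W$ is attainable with load $\ell$.

Given a \emph{background} vector $z$ and a bundle $B$ of value $1$, an item $e\in B$ is \emph{critical} if $F(B-e;z)<\rho$. Items that are critical for $z=0$ are \emph{essential}. The margins of the items of $B$ sum to at most $1-F(\emptyset;z)$, and so we have:
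\begin{itemize}
\item A critical item satisfies $F(e;z)-F(\emptyset;z)>\rb$, and hence is heavy.
\item A bundle has at most two critical items, and at most one if $F(\emptyset;z)\ge0.3$.
\item Two essential items of a bundle together have value above $2\rb>\rho$.
\end{itemize}

The next lemma is the source of all our spare items.

\begin{lemma}\label{lem:save}
Let $\B$ be a family of $b$ disjoint fitting bundles of value $1$, with union $U$. Suppose that $2Lz$ fits, and let $I\subseteq U$ be the set of non-critical items. Then weight $b-2G$ is attainable with load
\[
(1+\delta)\one_U-\sigma\one_I+Lbz,
\]
and with $r\le\gamma\one_U$ on items and $r(*)\le\gamma b$.
\end{lemma}

\begin{proof}
Fix $p$. We use the following charging argument. Suppose that each index $j$ has a cost $q_j$, and that among any $G$ indices, one can be served for $c$ times their largest cost. Then all but $G$ indices can be served for $c\sum_jq_j$. To see this, let the indices arrive in order of increasing cost, and whenever $G$ of them are waiting, serve one and charge the last arrival. By Lemma~\ref{lem:pool}(a), any $b'$ disjoint fitting sets of value at least $1-\eps$ can therefore be \emph{mixed} into $b'-G$ spread packages, for $1+\delta$ times their total price.

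Let $\vartheta=\gamma\eps/(8k_0L)$. For $B\in\B$, let $q=p(B\cap I)$. Let $T_B$ be $B\cap I$ without its $k_0$ most expensive items. There are two cases.

\emph{Case 1: $p(T_B)\ge\vartheta q$.} Deal the items of $B\cap I$ cyclically into $k_0$ piles, in order of decreasing price. Each pile has price at least $\vartheta q/k_0$, and some pile can be removed from $B$ at a loss of at most $\eps$ in value. Remove it, and mix the reduced bundles of this case.

\emph{Case 2: $p(T_B)<\vartheta q$.} Remove the most expensive item $e$ of $B\cap I$, saving at least $q/(2k_0)$. We have $F(B-e;z)\ge\rho$. Under a cap, delete the items of $Z$ from $T_B$. Let $A_B=B-e-T_B$, which has fewer than $k_1$ items. Given $G$ bundles of this case, let $T$ be the union of their sets $T_B$. By Lemma~\ref{lem:sample}(a), one of them has $F(A_B;z+\frac2{\eps G}T)\ge\rho-\eps$. By Lemma~\ref{lem:pool}(b) and the charging argument, all but $G$ of the cores $A_B$ get rigid packages. The sand price charged to $B$ is at most $\frac L\gamma p\cdot z+\frac{2L}{\gamma\eps}\vartheta q=\frac L\gamma p\cdot z+\frac q{4k_0}$.

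In both cases, apart from the background, we save at least $\vartheta q/k_0=\sigma q/\gamma$. Take these packages with weight $\gamma$, and the mix of the original family $\B$ with weight $1-\gamma$.
\end{proof}

Attainable triples can be turned into actual solutions.

\begin{lemma}\label{lem:solve}
Consider a linear system, of polynomial size and with polynomially bounded coefficients, in triples $(W,\ell,r)$ for several kinds and in auxiliary variables from $[0,1]$. Suppose that $W\le2d$, and that decreasing $\ell$ or $r$ never violates a constraint. If attainable triples satisfy the system, then in polynomial time we can find solutions that satisfy it, up to an error of $\delta/m$ in the constraints that involve loads.
\end{lemma}

\begin{proof}
We proceed in rounds. Let $V_j$ be the signed violation of the $j$th load constraint, summed over the previous rounds. Combining the load constraints with multipliers $V_j^+$ defines prices for each kind. Compute the pools for these prices. By linear programming over the pools, minimize the combined violation subject to the other constraints. By attainability, the minimum is at most $0$. So $\sum_j(V_j^+)^2$ grows by a polynomially bounded amount in each round, and the average of polynomially many rounds is as required.
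\end{proof}

\subsection{Rounding}

A \emph{profile} consists of a solution for each agent, of weight at most $1$ and with $r(*)\le2\gamma$, such that the total rigid load on each item is at most $2\gamma$. Its load $\ell$ is the sum of the agents' loads. Let $x_\pi$ be the weight of a package $\pi$ (of a given agent), and $\ell_\pi$ its load. The following lemma is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Consider a profile and a vector $u\ge0$ with $\ell+u/(1-\eps)\le1$. In polynomial time, one can sample a set of items \emph{set aside}, distributed as $R(u)$, and disjoint bundles of other items. Each agent gets at most one bundle. It satisfies her, and consists of a core of one of her packages $\pi$ and items in the support of its sand. We then say that $\pi$ \emph{succeeds}. Moreover:
\begin{enumerate}
\item[(a)] $\pi$ succeeds with probability at least $(1-10\delta)x_\pi$;
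\item[(b)] an item $e$ is allocated through $\pi$ with probability at most $x_\pi\ell_\pi(e)$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:seats}
Suppose that the packages of some kind have total weight $W\ge1/\eta$, of which at most $2\gamma W$ is rigid. We can arrange that at least $(1-\sqrt\delta)W-1$ of them succeed, with probability $1-O(\sqrt\delta)$.
\end{corollary}

\begin{proof}
Create $\lceil W\rceil$ dummy items, and add a uniformly random one to each core of this kind. (Our cores have room for one more item. A rigid package is split into $\lceil W\rceil$ packages.) Lemma~\ref{lem:round} still applies. Now at most $\lceil W\rceil$ of these packages succeed, so the claim follows from (a) and Markov's inequality.
\end{proof}

A profile is \emph{full} if every agent has weight at least $1-O(\delta)$, and every item has load at most $1+O(\delta)$. We scale such a profile by $1-O(\delta)$ before rounding it. Then, with probability $1-O(\sqrt\delta)$, at most $\sqrt\delta\,n$ agents get no bundle.

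\begin{corollary}\label{cor:slack}
Suppose that a full profile has load at most $1-\sigma^9$ on a set $N$, and that each agent has at least $\sigma^{14}d$ of her bundles inside $N$. Then we can satisfy all agents.
\end{corollary}

\begin{proof}
Round the profile, setting aside a reserve of density $\sigma^9/2$ on $N$. Each agent without a bundle makes a request with $S=\emptyset$ and rate $t=1/(\sigma^{14}d)$. By Lemma~\ref{lem:sample}(b), $F_i(\emptyset;tN)\ge\rho$. With high probability, none of the $n$ possible requests is spoiled. The total rate is at most $\sigma^{36}$, so Lemma~\ref{lem:reserve} applies.
\end{proof}

\subsection{Finding the scarce items}\label{sec:scarce}

We now begin the proof of Proposition~\ref{prop:main}. A \emph{survey} with background $z$ computes for each agent $i$ a solution of weight $d-2G$, and a vector $\kappa_i\in[0,1]^{\M}$, such that:
\begin{itemize}
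\item the load is at most $1+2\delta-\sigma(1-\kappa_i)+Ldz$, and the rigid load is as in Lemma~\ref{lem:save};
\item $\kappa_i$ is supported on items with $F_i(e;z)-F_i(\emptyset;z)>\rb$;
\item $\|\kappa_i\|_1$ is at most the number of critical items in her bundles.
\end{itemize}
By Lemma~\ref{lem:save}, this is attainable when $\kappa_i$ is the indicator of the critical items. So we can apply Lemma~\ref{lem:solve}, with the least integer bound on $\|\kappa_i\|_1$ for which it succeeds. Dividing the solutions by $d$ gives a full profile with load at most
\[
1+2\delta-\sigma(1-\bar\kappa)+Ldz,\qquad\text{where }\bar\kappa=\tfrac1n\textstyle\sum_i\kappa_i .
\]

The first survey has $z=0$. If $d\ge(1+\beta)n$, its load is at most $(1+2\delta)/(1+\beta)$, and Corollary~\ref{cor:slack} applies with $N=\M$. So assume from now on that $d<(1+\beta)n$; in particular, $n$ is large. Let $Z_1=\{e:\bar\kappa(e)>1-\beta\}$. Outside $Z_1$, the load is at most $1-\sigma\beta/2$. If $Z_1=\emptyset$, we are again done by Corollary~\ref{cor:slack}.

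Let $z_2=\frac1{\beta n}(\M\setminus Z_1)$, and call agent $i$ \emph{boosted} if $F_i(\emptyset;z_2)\ge0.3$. The case of fewer than $\beta n$ boosted agents is handled in Section~\ref{sec:two}. In the other case we have the following.

\begin{lemma}\label{lem:H}
Suppose that at least $\beta n$ agents are boosted. Then we can find a set $H$ of at most $1.1n$ items, and a full profile $x^0$, with the following properties. The load is at most $1-\sigma^9$ outside $H$, and each agent puts load at most $(1+2\delta)/d$ on each item of $H$. Moreover, let $t=1/(\eps^2n)$ and $w_i(S)=F_i(S;t(\M\setminus H))$. Then $w_i(\emptyset)\ge\rb-\eps$ for all $i$, and every $e\in H$ has $w_i(e)\ge\rho$ for at least $0.9n$ agents.
\end{lemma}

\begin{proof}
Run a survey with background $z_2$, and let $Z_2$ consist of the items of $Z_1$ for which its $\bar\kappa$ exceeds $1-\beta/20$. On each such item, the average of $\kappa_i$ over the boosted agents is at least $0.95$. These agents have $\|\kappa_i\|_1\le d$, so $|Z_2|\le d/0.95\le1.1n$. Combine the first profile with weight $1-\sigma^3$ and the second with weight $\sigma^3$. The background adds only $O(\sigma^2/\beta)$ to the loads, and only outside $Z_1$. So the load outside $Z_2$ is at most $1-\sigma^5$.

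Every agent has at least $0.45n$ bundles with at most one item of $Z_2$. Without that item, such a bundle has value above $\rb$, since the instance is normal. By Lemma~\ref{lem:sample}(b), $F_i(\emptyset;z_3)\ge\rb-\eps$ for $z_3=t(\M\setminus Z_2)$.

Run a survey with background $z_3$, and let $H$ consist of the items of $Z_2$ for which its $\bar\kappa$ exceeds $0.9$. Each $e\in H$ has $F_i(e;z_3)>2\rb-\eps>\rho$ for at least $0.9n$ agents. To get $x^0$, combine the previous profile with weight $1-\sigma^7$ and the new one with weight $\sigma^7$.
\end{proof}

\subsection{One scarce item per agent}\label{sec:one}

We prove Proposition~\ref{prop:main} in the situation of Lemma~\ref{lem:H}. Every agent has at least $d-|H|$ bundles that avoid $H$. By Corollary~\ref{cor:slack}, we may assume that $d-|H|<\sigma^{14}d$.

Say that $i$ \emph{likes} $e$ if $w_i(e)\ge\rho$. Every agent likes at least $0.4n$ items of $H$. Indeed, at least $0.45n$ of her bundles $B$ have $|B\cap H|\le1$, and by Lemma~\ref{lem:sample}(a), all but $\eps n$ of these have $w_i(B\cap H)\ge1-\eps$. (If $w_i(\emptyset)\ge\rho$, she likes every item.)

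\paragraph{Step 1: liked items outside $H$.} Start with $H^+=H$. While $|H^+|<n$ and some agent without an item likes an item outside $H^+$, give it to her and add it to $H^+$. There are at most $2\sigma^{14}n$ such steps. Let $D=d-|H^+|$. If $|H^+|\ge n$ or $D<C_0$, we skip Step 2 and use the profile $x^0$.

\paragraph{Step 2: bundles that avoid $H^+$.} Let $z=t(\M\setminus H^+)$. It differs from the background of $w_i$ by a total mass of less than $\eps$. So every remaining agent has $F_i(e;z)-F_i(\emptyset;z)\le\rho-\rb+2\eps<\rb$ for all $e\notin H^+$. Thus she has $D$ bundles that avoid $H^+$ and have no critical items.

Apply Lemma~\ref{lem:save} to these bundles, with ground set $\M\setminus H^+$ and background $z$. Apply it also to her other bundles, with no background. By Lemma~\ref{lem:solve}, we find a vector $u_i\in[0,1]^{\M}$ and two solutions:
\begin{itemize}
\item an \emph{outer} solution on $\M\setminus H^+$, of weight $D-2G$ and load at most $(1-\sigma)u_i+LDz+2\delta$;
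\item a solution of weight $d-D-2G$ and load at most $1-u_i+2\delta$.
\end{itemize}
Give her $\frac1d$ times the outer solution, $\frac{1-\sigma}d$ times the second one, and $\sigma$ times her part of $x^0$. If her weight exceeds $1$, trim the second solution.

The first two solutions put a total load of at most $1-\sigma+O(\delta)+LDt$ on each item, and $LDt=O(\sigma^{13})$. So the load outside $H$ is at most $1-\sigma^{11}$. Each agent still puts at most $(1+O(\delta))/d$ on each item of $H$.

Finally, remove $\lfloor\sigma^{12}D\rfloor$ agents from the profile. Each will make a request with $S=\emptyset$ and rate $1/D$. This is enough, by Lemma~\ref{lem:sample}(b).

\paragraph{Step 3: rounding.} Let $\zeta=\sigma^{13}$. Remove from the profile the agents of Step 1, and a random set $J$ of $\lceil\zeta n\rceil$ further agents. The load on $H$ is now at most $1-0.99\zeta$. Round the profile, setting aside a reserve of density $\sigma^{11}/2$ on $\M\setminus H$, and setting aside each item of $H$ with probability $0.95\zeta$. Cancel the bundles that meet $H^+\setminus H$.

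If Step 2 was performed, the outer packages have weight at least $(1-2\zeta)D-2G$. By Corollary~\ref{cor:seats}, at least $D-\lfloor\sigma^{12}D\rfloor$ of them succeed, and none of these is cancelled. Let $f$ be the number of agents who are now provided for without items of $H^+$, counting the requests of Step 2. Whether or not Step 2 was performed,
\begin{equation}\label{eq:count}
|H^+|+f\ge\min\{n,d-C_0\}.
\end{equation}

\paragraph{Step 4: matching.} Let $\Phi$ be the set of agents not yet provided for, and let $U$ be the set of unallocated items of $H$. With probability close to $1$, we have $|\Phi|\le1.01\zeta n$ and $|U|\ge0.94\zeta n$. Moreover, by Chernoff bounds, every agent likes at least $0.35\zeta n$ items of $U$, and every item of $H$ is liked by at least $0.85\zeta n$ agents of $J\subseteq\Phi$.

While $|U|<|\Phi|$ and some bundle has at least two items of $H$, cancel that bundle. Each such step increases $|U|-|\Phi|$, so in the end $|\Phi|\le1.08\zeta n$.

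Consider the graph of liked pairs between $\Phi$ and $U$. A vertex cover that misses a vertex on each side has size at least $1.2\zeta n>|\Phi|$. By K\H{o}nig's theorem, there is a matching of size $\min\{|\Phi|,|U|\}$, and we allocate according to it. Now either every agent is provided for, or the items of $H^+$ are held by distinct agents. By~\eqref{eq:count}, at least $\min\{n,d-C_0\}$ agents are provided for.

The agents of Step 1 and of $\Phi$ make requests of rate $t$. The at most $C_0$ unmatched agents do so with $S=\emptyset$. The total rate of all requests is $O(\sigma^{12})$. There are $O(n^2)$ possible requests of rate $t$, and at most $D$ requests of rate $1/D$, so with high probability none is spoiled. By Lemma~\ref{lem:reserve}, the agents provided for are satisfied, and the others get at least $w_i(\emptyset)-2\eps\ge\rb-3\eps$. \qed

\subsection{Two scarce items per agent}\label{sec:two}

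We now prove Proposition~\ref{prop:main} when fewer than $\beta n$ agents are boosted. Here $\kappa_i$ refers to the first survey. Most agents will get two scarce items.

As $\|\kappa_i\|_1\le2d$, we have $|Z_1|\le2d/(1-\beta)$. Note that $\rb(1-e^{-2})>0.3$. By Lemma~\ref{lem:sample}(b), an unboosted agent has fewer than $2\beta n$ bundles with at most one item of $Z_1$, and fewer than $2\beta n$ heavy items outside $Z_1$. Let $Z\supseteq Z_1$ be the set of items that are heavy for at least $0.1n$ agents. It follows that
\[
2d-4\beta n\le|Z_1|\le|Z|\le(2+O(\beta))n .
\]

Let $\phi_i(t)=F_i(\emptyset;t(\M\setminus Z))$. By concavity, the sum of $t\phi_i'(t)$ over powers of two is at most $2$. So among the first $\lceil2/(\eps\lambda^2)\rceil$ powers of two above $1/(\lambda n)$, there is a $t$ for which the average of $\phi_i'(t)/\eps$ is at most $\lambda^2/t$. Fix this $t$, and let
\[
\nu=\lambda/t,\qquad w_i(S)=F_i(S;t(\M\setminus Z)).
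\]
By the choice of $\beta$, we have $\sqrt\beta\,n\ll\nu\le\lambda^2n$.

We will make $O(\nu)$ requests of rate $t$, each with $S\subseteq Z$ and $|S|\le2$. They are served from a reserve on $\M\setminus Z$ that is set aside in Step 5, and whose density does not depend on $\lambda$. Their total rate is $O(\lambda)$, and there are only $O(n^3)$ possible requests. So Lemma~\ref{lem:reserve} applies. Hence we may \emph{serve} $O(\nu)$ agents by giving them such a set $S$ with $w_i(S)\ge\rho-\eps$.

Let $\Gamma_i$ be the graph on $Z$ whose edges are the pairs with $w_i\ge\rho$. Consider a pair of items of $Z_1$ that are both heavy for $i$. It is \emph{good} for $i$ if $w_i\ge1-\eps$, and \emph{sufficient} for $i$ if $v_i\ge\rho$. If $\{a,b\}$ is good and $u$ is heavy, then
\[
w_i(\{u,a\})+w_i(\{u,b\})\ge w_i(\{a,b\})+w_i(u)>2\rho .
\]
Therefore:
\begin{equation}\label{eq:dom}
\text{an item of $Z$ that is heavy for $i$ has a $\Gamma_i$-neighbor in every good pair of $i$.}
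\end{equation}

Call $i$ \emph{standard} if she is unboosted and $\|\kappa_i\|_1\ge2d-\nu$. The average of $\|\kappa_i\|_1$ is at least $(1-\beta)|Z_1|$, so all but $\nu$ agents are standard. Call $i$ \emph{fast} if $\phi_i'(t)/\eps\le\nu$. All but $\lambda n$ agents are fast.

A standard agent has at least $d-\nu$ bundles with two essential items. For all but $O(\nu)$ of her bundles $B$, the set $B\cap Z$ is therefore a sufficient pair. Such a pair is good if $B\setminus Z$ is covered. By Lemma~\ref{lem:sample}(a), at most $\lambda n/\eps\ll\eps n$ of the sets $B\setminus Z$ are not covered, and at most $\nu$ if she is fast.

\paragraph{Step 1: odd agents.} Call an agent \emph{odd} if she does not have $(1-\eps)n$ disjoint good pairs. Odd agents are not standard, so there are at most $\nu$ of them. An odd agent has at least $\eps n/5$ items $u\in Z$ with $w_i(u)\ge\rho-\eps$:
\begin{itemize}
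\item If at least $\eps n/4$ of her bundles have at most one item of $Z$, use those that are covered.
\item Otherwise, by counting, all but $0.8\eps n$ of her bundles $B$ are covered and meet $Z$ in two items of $Z_1$. At least $\eps n/5$ of these pairs are not good. In each of them one item is light, so the other has $w_i\ge1-\eps-\rb$.
\end{itemize}
Serve the odd agents with distinct such items, and delete these agents and items. For each deleted item, every other agent merges the rest of its bundle into another bundle. Both $n$ and $d$ drop by the same number, at most $\nu$, and we keep their names. Now every agent has $(1-O(\eps))n$ disjoint good pairs.

\paragraph{Step 2: a nearly perfect matching.} A pair is \emph{allowed} for $i$ if it is sufficient and, in case $i$ is fast, also good. Every standard agent has $n-O(\nu)$ disjoint allowed pairs. By Lemma~\ref{lem:rainbow} in Appendix~\ref{app:rainbow}, we find a matching $M_0$ of $n-O(\nu)$ pairs, held by distinct agents for whom they are allowed. These agents need no requests. All but $\lambda n$ of the pairs are good for their holders.

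Below we break only $O(\nu)\ll\eps n$ pairs of $M_0$. The others are called \emph{intact}.

\paragraph{Step 3: absorbing two unallocated items.} For $u\in Z_1$, let $\Rel(u)$ be the set of items $x$ such that some $\{x,x'\}\in M_0$, with holder $j$, has $\{u,x'\}\in\Gamma_j$. Thus $u$ can release $x$. The item $u$ is heavy for all but $O(\beta)n$ agents. By~\eqref{eq:dom}, $\Rel(u)$ meets all but $O(\eps)n$ pairs of $M_0$.

Two items $u,u'\in Z_1$ \emph{link} agent $i$ if $\Gamma_i\setminus M_0$ has $\eps n$ disjoint edges between $\Rel(u)$ and $\Rel(u')$. If $u$ and $u'$ are unallocated, we can then serve $i$ by releasing both ends of such an edge from intact pairs.

\begin{claim}\label{cl:bip}
If $u,u'$ do not link $i$, then $\Gamma_i$ contains all pairs between two sets $A_i$ and $B_i$, which differ in $O(\eps)n$ items from $Z\setminus\Rel(u)$ and $\Rel(u)$, respectively. Moreover, all but $O(\eps)n$ pairs of $M_0$ join $A_i$ to $B_i$.
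\end{claim}

\begin{proof}
Let $M_i$ be a matching of $(1-O(\eps))n$ good pairs of $i$. Deleting $O(\eps)n$ items from $\Rel(u)$ and from $\Rel(u')$, we get sets $X$ and $X'$ of items matched by $M_i$, such that every $\Gamma_i$-edge between $X$ and $X'$ is in $M_0$. Both sets have size at least $(1-O(\eps))n$.

Applying~\eqref{eq:dom} to an item of $X'$ shows that at most one pair of $M_i$ lies inside $X$. So $X$ contains exactly one item from all but $O(\eps)n$ pairs of $M_i$. The same holds for $X'$.

Suppose that three pairs $\{x_j,x_j'\}\in M_i$ have $x_j\in X$ and $x_j'\in X'$. Then they are in $M_0$, so $\{x_j,x_l'\}\notin\Gamma_i$ for $j\ne l$. By subadditivity, $w_i(x_j)+w_i(x_j')\ge1-\eps$. So we may assume that $w_i(x_2)+w_i(x_3')\ge1-\eps$. Then
\[
1-\eps\le w_i(\{x_1,x_1'\})\le w_i(\{x_1,x_3'\})+w_i(x_2\mid x_3')+w_i(x_1'\mid x_2)<3\rho-1+\eps,
\]
which is false, as $3\rho<1.9$.

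Hence $|X\cap X'|\ge(1-O(\eps))n$ and $|\Rel(u)|\le(1+O(\eps))n$. It follows that all but $O(\eps)n$ pairs of $M_0$ have exactly one item in $\Rel(u)$. Let $B_i$ be $X\cap X'$ without the pairs of $M_0$ inside it. This set is independent in $\Gamma_i$. By~\eqref{eq:dom}, it is completely joined to the set $A_i$ of its $M_i$-partners.
\end{proof}

Call $\{u,u'\}\subseteq Z_1$ \emph{usable} if at least $0.1n$ agents $j$ are linked by it or have it in $\Gamma_j$. A usable pair of unallocated items lets us serve any unserved agent $i$, with at most four requests. This is clear if the pair links $i$. Otherwise, by Claim~\ref{cl:bip}, $i$ can take over the intact pair of one of those $0.1n$ agents, who is then served using $u$ and $u'$.

We now declare all but $O(\eps)n$ pairs of $M_0$ to be \emph{proper}. Each proper pair gets an \emph{$a$-end} and a \emph{$b$-end}, so that
\begin{equation}\label{eq:usable}
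\text{every $a$-end forms a usable pair with every $b$-end.}
\end{equation}
If all pairs in $Z_1$ are usable, any choice works. Otherwise, some $u,u'$ fail to link $0.9n$ agents. By Claim~\ref{cl:bip} and Markov's inequality, all but $O(\eps)n$ pairs of $M_0$ can be written as $\{a,b\}$, with $a\in A_i$ and $b\in B_i$ for at least $0.8n$ agents. Let these be the proper pairs. Any $a$-end and any $b$-end are then adjacent for at least $0.6n$ agents.

\paragraph{Step 4: the two sides.} The holder $j$ of a proper pair is an \emph{$a$-helper} of $u\in Z$ if $u$ is adjacent in $\Gamma_j$ to at least $0.01n$ $b$-ends. Let $Z_a$ initially consist of the $a$-ends and of the items with at least $0.04n$ $a$-helpers. While $|Z_a|<1.01n$, and some $u\notin Z_a$ has an $a$-helper not used before, add $u$ to $Z_a$ and make this agent its \emph{private helper}. Define $Z_b$ symmetrically, with new private helpers. There are at most $0.03n$ private helpers.

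We have $Z_a\cup Z_b=Z$. Indeed, every $u\in Z$ is heavy for at least $0.09n$ holders of proper pairs, and by~\eqref{eq:dom} each of them is an $a$-helper or a $b$-helper of $u$.

If $|Z_a|\ge1.01n$, call side $a$ \emph{saturated} and let $Y_a=Z$. Otherwise let $Y_a=Z_a$. Define $Y_b$ likewise. We use three additive measures:
\[
\omega_0(S)=\tfrac12|S\cap Z|,\qquad\omega_a(S)=|S\cap Y_a|,\qquad\omega_b(S)=|S\cap Y_b|.
\]

\paragraph{Step 5: making up for missing items.} There may be too few items in $Z$, or on one side, to give every agent a pair. The agents' own partitions show how to compensate.

\begin{claim}\label{cl:def}
With probability bounded away from $0$, we can satisfy $O(\nu)$ agents by a family $\mathcal S$ of disjoint bundles that contain $O(\nu)$ items of $Z$ in total, so that each of the three measures $\omega$ satisfies
\begin{equation}\label{eq:three}
\omega(Z)+\sum_{S\in\mathcal S}(1-\omega(S))\ge d-8C_0 .
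\end{equation}
At the same time, we set aside a reserve on $\M\setminus Z$ whose density depends only on $\eps$ and $L_0$.
\end{claim}

\begin{proof}
In this proof, $\sigma,\delta,\eta$ and $G$ are those defined by $L=L_0$. Let $\mu=\sigma^3$. A \emph{candidate} is a fast standard agent who holds a proper pair and is not a private helper. There are at least $0.9n$ candidates.

\emph{Deficient bundles.} Fix a candidate $i$. Call one of her bundles \emph{deficient} if one of its three measures is below $1$. The deficient bundles satisfy~\eqref{eq:three} with $d$ on the right-hand side.

A bundle that contains a good pair is not deficient. Otherwise it avoids, say, $Y_a$, and side $a$ is not saturated. But by~\eqref{eq:dom}, $i$ is an $a$-helper of an item of the pair, so this item would have been added to $Z_a$. Hence there are $O(\nu)$ deficient bundles, with $O(\nu)$ items of $Z$ in total.

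Classify the deficient bundles $B$ by whether $h=|B\cap Z|$ is $0$, $1$, $2$ or at least $3$, and by which of $Y_a,Y_b$ they avoid. Each class defines a kind. Its ground set omits the avoided sets, and it has the cap $(Z,h)$ if $h\le2$. Two of the kinds have $h\ge3$, and we call them \emph{big}.

Discarding one bundle of each big kind preserves all three inequalities. So we may assume that $i$ has bundles of only one big kind. Keep at least $0.45n$ candidates for whom this kind is the same. At most seven kinds remain.

\emph{Doubling a bundle.} For a deficient bundle $B$, let $K_B=B\cap Z$ if $h\le2$. Otherwise let $K_B$ be the set of essential items in $B\cap Z$. In both cases $|K_B|\le2$. We show that for each $x\in K_B$, at least $n/2$ items $u\in Z$ in the ground set satisfy $w_i(B-x+u)\ge\rho$.
\begin{itemize}
\item Suppose that $B$ avoids $Y_a$; the case of $Y_b$ is symmetric. As $i$ is not an $a$-helper of $x$, most $b$-ends $u$ are outside $Y_a$, heavy for $i$, and not adjacent to $x$. For these, $w_i(x\mid u)<\rho-\rb$, so $w_i(B-x+u)>2\rb>\rho$.
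\item Otherwise $h=1$. As $v_i(B-x)>\rb$, the proof of~\eqref{eq:dom} gives a suitable $u$ in every good pair.
\end{itemize}
Associate two cores with $B$. If $K_B=\emptyset$, both are empty. If $K_B=\{x\}$, they are $\{x\}$ and $\{u\}$. If $K_B=\{x,x'\}$, they are $\{u,x'\}$ and $\{x,u'\}$. Here $u$ and $u'$ are uniformly random replacements for $x$ and $x'$, as above. Each of these cores $A$ has $w_i(A\cup(B\setminus K_B))\ge\rho$, and each item of $K_B$ is used only once.

Consider a kind with $b\ge G$ bundles, and let $T$ be the union of their sets $B\setminus K_B$. Let $z=\frac2{\eps b}T+t(\M\setminus Z)$. By Lemma~\ref{lem:sample}(a), for at least half of the bundles, both cores have $F_i(A;z)\ge\rho-\eps$. Now add up the following:
\begin{itemize}
\item Lemma~\ref{lem:save} for all $b$ bundles, with no background, with coefficient $1-\mu$;
\item Lemma~\ref{lem:pool}(b) for both cores of each bundle in that half, with coefficient $\mu$;
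\item Lemma~\ref{lem:save} for the other bundles, with no background, with coefficient $\mu$.
\end{itemize}
The weight is at least $(1+\mu/2)b-2G$. The replacements add a load of $O(\mu\nu/n)\ll\mu$ to each item. The sand of the doubled bundles adds $O(\sigma^2)$, and only on $T\cup(\M\setminus Z)$.

Light items are not essential. In the big kind, the items of $T\cap Z$ are not essential, and they are at least a third of its items in $Z$. Divide all weights by $1+\mu/6$. Then the following is attainable, where $q$ is the number of items of $Z$ in the bundles of the big kind.
\begin{itemize}
\item A kind with $b$ bundles has weight $(1+\mu/4)b-2G$, and $r(*)\le(\gamma+2\mu)b$.
\item The total load is at most $1-\delta$ on $Z$. Outside $Z$ it is at most $1+\sigma/100$, and at most $1-\sigma/2$ on light items. The rigid load of each item is at most $2\gamma$.
\item The loads of the big kind on $Z$ sum to at most $(1-\sigma/4)q$.
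\end{itemize}
Enumerate the counts $b$ and $q$ that are $O(\nu)$ and satisfy the three inequalities. Lemma~\ref{lem:solve} finds such solutions for at least one choice.

\emph{Rounding.} Divide the solutions by the number of kept candidates. This gives a profile. The average counts $\bar b$ and $\bar q$ still satisfy the three inequalities. An item outside $Z$ is light for at least $77\%$ of the kept candidates, so its load is at most $1-\sigma/3$.

Drop the kinds with $\bar b<C_0$. Round the profile, setting aside a reserve of density $\sigma/4$ on $\M\setminus Z$. By Corollary~\ref{cor:seats}, with probability $1-O(\sqrt\delta)$ each remaining kind has at least $\lfloor\bar b\rfloor$ successes. Put exactly that many of its bundles in $\mathcal S$. By Lemma~\ref{lem:round}(b) and Markov's inequality, with probability at least $\sigma/5$ the big kind uses at most $\bar q$ items of $Z$. The bundles of the other kinds obey their caps. So each kind loses at most $C_0$ in each inequality.
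\end{proof}

\paragraph{Step 6: completion.} Let $Z'$ be the set of items of $Z$ that are not used by $\mathcal S$, and let $n'=\min\{n,d-8C_0\}-|\mathcal S|$. By~\eqref{eq:three}, or trivially for a saturated side,
\[
|Z'|\ge2n',\qquad|Z'\cap Z_a|\ge n',\qquad|Z'\cap Z_b|\ge n' .
\]
Break the pairs of $M_0$ that share an item or an agent with $\mathcal S$. Suppose that $n'-\Delta$ pairs remain intact, where $0<\Delta=O(\nu)$. Let $U$ be the set of unallocated items of $Z'$. Then $|U|\ge2\Delta$.

If $|U\cap Z_a|<\Delta$, then some intact pair lies inside $Z_a$. Breaking it increases $|U\cap Z_a|-\Delta$ by one, and keeps $|U|\ge2\Delta$. Repeat this until $|U\cap Z_a|=\Delta$. At this point, at least $\Delta$ items of $U$ are in $Z_b\setminus Z_a$. The case $|U\cap Z_b|<\Delta$ is symmetric. In every case, $U$ then contains $\Delta=O(\nu)$ disjoint \emph{couples}, each with one item of $Z_a$ and one of $Z_b$.

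Suppose that the $Z_a$-item $u$ of a couple is not an $a$-end. Let $j$ be its private helper. If it has none, let $j$ be an $a$-helper of $u$ who holds an intact pair and is not a private helper.
\begin{itemize}
\item If the pair of $j$ is intact, break it, and make it a new couple.
\item Break an intact proper pair $\{a,b\}$ with $\{u,b\}\in\Gamma_j$. Serve $j$ with $\{u,b\}$, and replace $u$ by $a$ in its couple.
\end{itemize}
The number of couples plus the number of served agents does not change. Treat the $Z_b$-items in the same way. Now every couple consists of an $a$-end and a $b$-end. By~\eqref{eq:usable}, each couple lets us serve one more agent. In total, at least $\min\{n,d-8C_0\}$ agents are served, with $O(\nu)$ requests.

At most $8C_0$ agents remain. All but $O(\eps)n$ items of $Z$ are heavy for each of them, so each can take a heavy item from an intact pair. The holder of this pair keeps its other item, which is heavy for her. Every agent now gets at least $\rb$, and at least $\min\{n,d-16C_0\}$ agents are satisfied. This completes the proof of Proposition~\ref{prop:main}. \qed

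\subsection{Polynomial time algorithms}\label{sec:poly}

Given $\alpha$, choose $\rho\in(\max\{\alpha,0.6\},1-\frac1e)$, with $\rho<\frac{17}{27}$ if $\alpha<\frac{17}{27}$. For small $\eps$ we have $(1-\eps)(\rho-4\eps)>\alpha$. Also, $(1-\eps)(\rb-4\eps)$ exceeds $\frac1e$, and it exceeds $\frac{10}{27}$ if $\rho<\frac{17}{27}$. Let $d=n$ for Theorems~\ref{thm:main} and~\ref{thm:small}, and $d=n+C$ for Theorem~\ref{thm:ordinal}.

The shares are not known, so we keep guesses $T_i\ge(1-\eps)\MMS_i^d$. If $e_i$ is the $d$th most valuable item for $i$, then $v_i(e_i)\le\MMS_i^d\le m\,v_i(e_i)$. Start with $T_i=m\,v_i(e_i)$, and drop the agents whose share is $0$.

Replace $v_i$ by $\min\{1,v_i/T_i\}$. While some agent values an item at $\rho$ or more, give it to her, remove both, and decrease $n$ and $d$ by one. Every remaining agent whose guess is at most her share still has $d$ bundles of value $1$. If now $d\ge C$, run the algorithm of Proposition~\ref{prop:main}.

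The proof of the proposition uses the partition of an agent only through the following consequences.
\begin{itemize}
\item Her linear systems, in the surveys, in Step 2 of Section~\ref{sec:one} and in Claim~\ref{cl:def}, can be solved with the stated bounds on $\|\kappa_i\|_1$ and on the counts.
\item The stated lower bounds hold for her values $F_i(\emptyset;\cdot)$, and for the number of single items with which she can be served.
\item The stated lower bounds hold for her maximum matchings of good pairs and of allowed pairs.
\item If she is unboosted, then $|Z_1|\ge2d-4\beta n$.
\end{itemize}
Each of these concerns one agent, and can be tested in polynomial time. If a test fails for agent $i$, then $T_i$ exceeds her share. In this case we multiply $T_i$ by $1-\eps$ and restart. There are $O(n\log m)$ restarts. Once all tests pass, the algorithm succeeds with probability bounded away from $0$, and we can check its output and repeat it.

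\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $d\ge C$ after the removals, use Proposition~\ref{prop:main}. Otherwise fewer than $C$ agents remain, and removing one agent with one item has not decreased their MMS. Give each of them $\frac{10}{27}>\frac1e$ of her MMS by the polynomial time algorithm of~\cite{BF23}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordinal}]
The removals preserve $d=n+C$, so Proposition~\ref{prop:main} satisfies all agents.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Every item has scaled value at most $\frac1{e(1-\eps)}<\rb$. So nothing is removed, and no item is heavy. Hence $Z_1=\emptyset$, and Corollary~\ref{cor:slack} satisfies all agents.
\end{proof}

\subsection{Negative examples}\label{sec:negative}

For every fixed $d$ and $\eps>0$, Mirrokni, Schapira and Vondr\'ak~\cite{MSV08} construct submodular valuations $v$ with the following properties. The items have arbitrarily small values, and there is a partition into $d$ bundles, each of value at least $1-\eps$. Nevertheless, exponentially many value queries are needed, even with randomization, to find $d$ disjoint bundles of average value above $1-(1-\frac1d)^d+\eps$.

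Give all agents the valuation $v$, and take $d$ much larger than $C$. Each of our three theorems produces at least $d-C$ disjoint bundles of value at least $\alpha(1-\eps)$. So for $\alpha>1-\frac1e$, none of them holds with any constant $C$.

\appendix

\section{Proof of the rounding lemma}\label{app:round}

We prove Lemma~\ref{lem:round}. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\eta\to0$ with $\eps,\gamma,\delta,k$ fixed, and are uniform over instances.

Multiply all weights by $1-3\delta$. The \emph{vertices} are the items and the agents, and we add each agent to her own cores. Let $a_v\le2\gamma$ be the rigid load on a vertex $v$. Let $b_e$ be the load that spread cores put on an item $e$.

\paragraph{Draws and labels.} Each agent $i$ independently \emph{draws} at most one spread package, choosing $\pi$ with probability $x_\pi/(1-a_i)$. Each rigid package $\pi$ is \emph{proposed} a Poisson number of times, with mean $\Lambda x_\pi$. Every draw and every proposal \emph{claims} its sand vector. Let $g_e$ be the expected total claim on $e$. It is at most $1-\eps/2$ times the part of the load on $e$ that comes from sand.

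Independently label each item $e$ as \emph{aside} with probability $u_e$, as \emph{sand} with probability $s_e=g_e+\delta$, and as \emph{core} with the remaining probability $c_e$. Agents have the label core. If $\ell'$ is the core part of the load on $e$ before scaling, then $u_e+g_e\le(1-\eps/2)(1-\ell')$. Hence
\[
c_e\ge\eps/4\qquad\text{and}\qquad c_e\ge a_e+b_e+2\delta .
\]

\paragraph{Rigid cores.} A proposal is \emph{clean} if all its vertices have the label core, and it meets no other proposal. Given the proposal, this has an explicitly known probability $P\ge\frac12(\eps/4)^{k_1}=1/\Lambda$. Accept a clean proposal with probability $1/(\Lambda P)$. Then each rigid package $\pi$ is accepted with probability exactly $x_\pi$.

A vertex is \emph{open} if it has the label core and is in no accepted proposal. This has probability exactly $o_v=c_v-a_v\ge2\delta$.

For distinct vertices $v,v'$, let $\chi(v,v')$ be the sum of $\prod_j\Lambda x_{\pi_j}$ over all sequences of one to four rigid packages in which consecutive cores meet, the first contains $v$, and the last contains $v'$. By the choice of $\gamma$, $\sum_{v'}\chi(v,v')\le4$.

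Whether $v$ is open is determined by exploring the proposals to depth two from $v$, with their labels and coins. Explorations from $v$ and $v'$ in independent copies of the process meet with probability at most $\chi(v,v')$. As long as they do not meet, they can be coupled with the true process. So for any set $S$ of vertices, the joint distribution of their open states is within total variation distance $\chi(S)=\sum_{\{v,v'\}\subseteq S}\chi(v,v')$ of the product distribution.

\paragraph{Spread cores.} If agent $i$ drew a package, each of its cores $A$ becomes a hyperedge of weight $\xi_A=o_i\Pr[A]$. The weighted degree of an item $e$ is a sum of independent terms, each at most $\eta$, with mean $b_e\le o_e-2\delta$. By Chebyshev's inequality, it exceeds $o_e$ with probability $O(\eta)$, even given one agent's draw. Delete the hyperedges through items whose degree exceeds $o_e$.

Also delete the hyperedges with $\chi(A)>\sqrt\eta$. The definition of a spread package gives $\E\,\chi(A)=O(\eta)$. So each drawn package loses an $o(1)$ fraction of its weight in expectation. Add dummy singleton hyperedges to make the degree of every vertex $v$ exactly $o_v$. Any two vertices now have weighted codegree at most $2\eta$.

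During the time interval $[0,1-\delta]$, each hyperedge $A$ \emph{rings} as a Poisson process with intensity
\[
\tau_A(t)=\xi_A\Big/\prod_{v\in A}\bigl(o_v(1-t)\bigr)=O(\xi_A).
\]
If all its vertices are open when it rings, it is accepted, and they become closed. We claim that given the draws,
\begin{equation}\label{eq:open}
\Pr[\text{all vertices of $A$ are open at time }t]=\prod_{v\in A}\bigl(o_v(1-t)\bigr)\pm o(1).
\end{equation}

To see this, explore backwards in time. For each $v\in A$, reveal the earlier rings that contain $v$. For the other vertices of these rings, reveal the still earlier rings, and so on. Consider the ideal version of this exploration, in which each step uses a fresh copy of the process. This is a branching process of expected size $O(1)$.

A ring revealed at $v$ contains a given other vertex with intensity $O(\eta)$. Recall also that $\sum_{v'}\chi(v,v')\le4$, and that $\chi\le\sqrt\eta$ on each hyperedge. So with probability $1-o(1)$, no vertex is met twice, and the set $S$ of vertices met has $\chi(S)=o(1)$. Up to an error of $o(1)$, we may therefore work in the ideal tree, with independent initial states.

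In the ideal tree, the probability $q_v(t)$ that $v$ is open at time $t$ satisfies
\[
q_v(t)=o_v\exp\Bigl(-\int_0^t\sum_{A\ni v}\tau_A(s)\prod_{v'\in A-v}q_{v'}(s)\,ds\Bigr).
\]
This system has a unique solution, and $q_v(t)=o_v(1-t)$ solves it. This proves~\eqref{eq:open}. The product in~\eqref{eq:open} is bounded away from $0$. Integrating against $\tau_A$, we find that $A$ is accepted with probability $(1-\delta\pm o(1))\xi_A$.

\paragraph{Sand.} An item $e$ is \emph{contested} if its total claim exceeds $s_e$. Given any one claim, this has probability $O(\eta)$, by Chebyshev's inequality. An uncontested item with the label sand goes to one claimant or to none; a claimant with sand $y$ gets it with probability $y_e/s_e$. An agent with an accepted core takes this core and the sand items of its package, provided that together they satisfy her.

Fix a claimant with sand $y$, and one of its cores $A$. If contests were ignored, it would get a set $R$ distributed as $R(y)$. Let $\psi$ be the probability, given the labels, that $v(A\cup R)\ge\rho-3\eps$. Then $\E\psi\ge1-\delta$. For each item $e$, the squared correlation between $e\in R$ and the sand label of $e$ is at most $y_e/s_e\le\eta/\delta$. Expanding in the orthogonal product basis gives $\operatorname{Var}\psi\le\eta/\delta$.

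The set of contested items is independent of $R$. Order the items of $R$, and charge each contested item its margin with respect to $A$ and the earlier items. This shows that contests cause an expected loss of $O(\eta)$ in value.

So except for an event of probability $o(1)$, which is determined by the draws, the proposals and the labels, the core $A$ is completed to value $\rho-4\eps$ with probability at least $1-2\delta$. Given all this information, a hyperedge $A$ rings with probability $O(\xi_A)$. A rigid package $\pi$ is proposed $O(x_\pi)$ times in expectation. Hence the exceptional event costs each package only $o(x_\pi)$.

Altogether we lose $3\delta$ by scaling, $\delta$ by stopping early, $2\delta$ in the completion, and $o(1)$. This proves (a). For (b), use the acceptance probabilities above for cores. For sand, a claimant gets $e$ with probability at most $y_e$, and the expected number of claims of $\pi$ is at most $x_\pi/(1-\eps)$ if it is spread, and at most $x_\pi/\gamma$ if it is rigid. \qed

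\section{A simple lemma on rainbow matchings}\label{app:rainbow}

\begin{lemma}\label{lem:rainbow}
Let $\nu=\Omega(n)$, and let $n$ be large. Each of $n$ agents has a graph on a common set of $O(n)$ vertices. Suppose that all but $\nu$ of the graphs have a matching of size at least $n-\nu$. Then in polynomial time we can find a matching of size at least $n-2\nu$ whose edges belong to distinct agents.
\end{lemma}

\begin{proof}
Let $M$ be such a matching of size below $n-2\nu$. At least $\nu$ unused agents have a matching that is larger than $M$ by $\nu$. Each of them has $\nu$ disjoint augmenting paths, and at least half of these contain at most $2n/\nu$ edges of $M$. So for some $l=O(1)$, there are $\Omega(n^2)$ paths, counted with their agents, that contain exactly $l$ edges of $M$. If $l=0$, we can add an edge to $M$.

Otherwise, give each edge of $M$ a random direction and a random layer in $\{1,\dots,l\}$. Give each unmatched vertex a random layer in $\{0,l+1\}$. For some outcome, $\Omega(n^2)$ of the paths follow the layers and the directions. While some edge of $M$ lies on between $1$ and $l$ of these paths, discard them. At most $ln$ paths are discarded, so some survive.

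Start along a surviving path. At each edge of $M$, continue along a surviving path of an agent not used so far. This is possible, since the paths through one edge belong to distinct agents. We get an augmenting path of bounded length whose new edges belong to distinct unused agents. Such a path can be found by exhaustive search. Augment $M$ along it, and repeat.
\end{proof}

\end{document}
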